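# Linear Encoders for Task-aware Local Privacy: A Dimension-free Guarantee for Log-concave Data and Norm Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-aware local differential privacy (LDP) encodes a user's data, perturbs the encoding, and decodes it for a downstream task. Linear encoders are cheap to deploy, but it has been unclear how much they lose against the best private mechanism. We bound this loss for every log-concave data distribution and every linear task whose error is measured in a norm. For each $\epsilon\ge1$ we give an explicit mechanism consisting of a linear encoder of latent dimension at most $20\epsilon$, Laplace noise, a rarely triggered resampling step, and a linear decoder. It is $600\epsilon$-LDP, and its task loss is at most $C\log^4(2\epsilon)$ times that of every $\epsilon$-LDP mechanism. The constant $C$ is universal, so the guarantee does not depend on the data dimension. The same comparison holds against $(\epsilon,1/10)$-LDP mechanisms and against all mechanisms that leak at most $\epsilon$ nats on average. We also show that linear encoders of latent dimension $O(\epsilon)$ must sometimes lose a factor of order $\log\epsilon/\log\log\epsilon$, and that without log-concavity they can lose a factor exponential in $\epsilon$.

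## 1. Introduction

A user with many data attributes cannot report them all accurately under LDP. Cheng, Tang and Chinchali (2022) proposed spending the privacy budget on a short representation chosen for the task. They solved the resulting design problem for linear encoders, Laplace noise and squared error, when the convex hull of the whitened data is a ball. For other data they gave bounds in terms of inner and outer radii, and for other losses a gradient-based heuristic with a hand-tuned latent dimension.

Their analysis compares linear encoders with one another. It leaves open whether a short linear representation can compete with *arbitrary* private mechanisms, and how short it can be. There is reason for doubt. A nonlinear encoder can inspect the data before deciding which attributes to describe, and this freedom grows with the dimension.

We show that for log-concave data this freedom is worth only a polylogarithmic factor in the budget. Log-concave distributions include Gaussians, products of Laplace or logistic laws, and uniform distributions on arbitrary convex bodies. Their attributes can be strongly dependent.

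**Contributions.** Our positive results concern a known log-concave distribution, a linear task, a norm loss, and $\epsilon\ge1$.

First, we construct a linear encoder of latent dimension at most $20\epsilon$. With Laplace noise and a resampling step it is $600\epsilon$-LDP, and its loss is within a factor $O(\log^4(2\epsilon))$ of every $\epsilon$-LDP mechanism. If the latent vector may be privatized in any way, the same factor is achieved with no increase in budget (Theorem 4.8).

Second, we compare worst-case and average-case privacy. The optimal LDP loss equals Shannon's distortion-rate function up to universal constants in the loss and the budget. We also extend the linear guarantee to several tasks at once (Section 4.2).

Third, we show that a nearly logarithmic factor is necessary at latent dimension $O(\epsilon)$, and that the guarantee fails for general distributions (Section 5). Proofs are in the Appendix.

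**Related Work.** 1) *Utility under LDP.* Optimal mechanisms are described by a linear program on finite alphabets (Kairouz et al., 2016), and are known for unbiased Euclidean mean estimation (Asi et al., 2022). Mansbridge et al. (2020) and Ha et al. (2026) design private representations. Cuff and Yu (2016) relate privacy to mutual information. Our resampling step combines randomized response with likelihood-ratio truncation, in the spirit of Bun et al. (2018) and Feldman and Talwar (2021).

2) *Linear versus nonlinear approximation.* The closest results are Gaussian. Li and Linde (1999) bound linear approximation errors by small ball probabilities, losing one logarithm, when the latter have regular decay. Dereich et al. (2003) connect small balls to quantization. For Euclidean error and arbitrary priors, Jalal et al. (2021) analyze random linear measurements with a nonlinear decoder. In a general norm, log-concave vectors can be compared with Gaussian ones, but at the price of a power of the logarithm of the dimension (Eldan and Lehec, 2014). Bizeul (2026) and Paouris and Pathak (2026) give related sharp estimates for convex bodies. The cube shows that this price cannot be removed from such a comparison. To our knowledge, no dimension-free polylogarithmic guarantee was known for all log-concave distributions and all norms, even without privacy.

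3) *Noise sensitivity.* To remove the dimension, we use the principle that a function with no influential direction is destroyed by a little noise (Benjamini et al., 1999). Paouris et al. (2022) applied hypercontractivity in this way to Gaussian norms. Our noise is the moment-measure diffusion studied by Klartag (2014) and Kolesnikov (2014). We also adapt Pisier's bound on the $K$-convexity constant (see Pisier, 1989). The covariance of a Gaussian restricted to a convex body was used by Bobkov (2011), and our encoder is built from the analogous matrix.

## 2. Background and Motivating Example

### 2.1 Background

**Privacy.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-LDP if
$$\Pr[\mathcal M(x)\in A]\le e^\epsilon\Pr[\mathcal M(x')\in A]+\delta$$
for all inputs $x,x'$ and events $A$. It is $\epsilon$-LDP if $\delta=0$. In that case the mutual information satisfies $I(x;\mathcal M(x))\le\epsilon$.

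**Notation.** Logarithms are natural, $|\cdot|$ is the Euclidean norm, $H$ is differential entropy, and $G$ is a standard Gaussian vector. The letters $c,C$ denote positive universal constants that may change between lines.

**Log-concavity.** A random vector is log-concave if it has a density $e^{-V}$ on its affine hull, with $V$ convex and possibly infinite. It is isotropic if it has mean zero and identity covariance. Linear images, independent sums and conditioning on convex sets preserve log-concavity. We use three facts.

**(F1)** (Borell and Grünbaum; see Brazitikos et al., 2014.) Let $h$ be log-concave.

- If $\mathcal S$ is symmetric and convex with $\Pr[h\in\mathcal S]\ge2/3$, then $\Pr[h\notin t\mathcal S]\le2^{-t/2}$ for $t\ge1$.
- Every seminorm satisfies $(\mathbb E\|h\|^4)^{1/4}\le C\,\mathbb E\|h\|$.
- Every closed half-space containing $\mathbb Eh$ has probability at least $1/e$.
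- If $h$ is isotropic and $|v|=1$, then $\mathbb Ee^{c\langle v,h\rangle}\le2$.

The last statement and Jensen's inequality show that, if a law $\nu$ has density at most $e^b$ relative to an isotropic log-concave law, then
$$\Big|\int x\,d\nu(x)\Big|\le C(1+b).\tag{1}$$

**(F2)** (The slicing theorem; Klartag and Lehec, 2025.) There is a universal $\tau\in(0,1)$ such that every isotropic log-concave density on $\mathbb R^d$ is bounded by $(\tau\sqrt{2\pi e})^{-d}$.

**(F3)** Every isotropic log-concave $W\in\mathbb R^d$ and every seminorm satisfy $\mathbb E\|W\|\le C\log(2d)\,\mathbb E\|G\|$. Eldan and Lehec (2014) prove this with the factor $C\sqrt{\log(2d)}$ times a third-moment parameter. That parameter is at most twice the square root of the worst isotropic log-concave Poincaré constant in dimension $d$. This Poincaré constant is at most $C\log(2d)$ (Klartag, 2023).

### 2.2 Motivating Example

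Suppose $x\in\mathbb R^n$ is a household's load curve and the loss is the largest error over time. A nonlinear encoder can report the time of the peak in $\log n$ nats. If the curve is one spike above weak noise, this solves the task, while a few fixed linear measurements miss the spike.

If the loads are instead independent Laplace variables, many of them are nearly as large as the peak, and naming one gains little. The first distribution is not log-concave and the second is. Proposition 4.7 shows that all log-concave distributions behave like the second, in every norm.

## 3. Problem Formulation

The data $x\in\mathbb R^n$ has a known log-concave density with mean $\mu_x$ and covariance $LL^\top$. The task is $f(x)=Kx$ with $K\ne0$, and task error is measured in an arbitrary norm $\|\cdot\|_\star$. Following Cheng et al., we whiten the data:
$$h=L^{-1}(x-\mu_x),\qquad \|v\|:=\|KLv\|_\star .$$
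Then $h$ is isotropic and $\|\cdot\|$ is a nonzero seminorm. A mechanism and a decoder produce an estimate $\hat h$, with task loss $\mathbb E\|\hat h-h\|$. We write $\mathcal L^*(\epsilon)$ for the infimum of this loss under $\epsilon$-LDP.

**Benchmarks.** Fix $\epsilon\ge1$. An *$\epsilon$-benchmark* is any mechanism, with any decoder, that satisfies at least one of the following conditions:

- it is $(\epsilon,1/10)$-LDP;
- its output has mutual information at most $\epsilon$ with $h$.

This includes all $\epsilon$-LDP mechanisms and all quantizers with at most $e^\epsilon$ values. A benchmark may depend on the task and the distribution, and may use unlimited computation.

## 4. Analysis

### 4.1 Linear Model with Norm Task Loss

**Contents.** We first define the mechanism and establish its privacy (4.1–4.2). We then turn any benchmark into a partition of the data space (4.3–4.4). Two comparison results bound the error in the directions that our encoder drops (4.5–4.7). Theorem 4.8 combines these steps.

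**Detailed Analysis.** Log-concave data can have unbounded sensitivity. We therefore enforce privacy after adding the noise.

**Lemma 4.1 (Guard that enforces LDP).** *Suppose a report $\phi$ has conditional density at most $1$ for every input, with respect to Lebesgue or counting measure. Suppose its marginal density $q$ satisfies $\int\sqrt q\le e^b$, where $b\ge0$. For $k>0$, let $\mathrm{Guard}(b,k)$ discard $\phi$ if $q(\phi)<e^{-2(b+k)}$, and also independently with probability $e^{-k}$. A discarded report is replaced by a fresh sample from $q$. The resulting release is $(2b+3k+1)$-LDP, and the overall probability of discarding is at most $2e^{-k}$.*

To find the task-relevant directions, we condition the data on being small in the task seminorm and keep the directions whose variance collapses.

> **Algorithm 1 (Task-aware linear mechanism).** Set $m=20\epsilon$.
>
> 1. Choose $\rho>0$ with $\Pr[\|h\|\le\rho]=e^{-m}$. Let $Y$ have the law of $h$ conditioned on $\|h\|\le\rho$, and let $\Sigma=\operatorname{Cov}(Y)$.
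> 2. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_j$. Put $s_j=\sqrt{\lambda_j}/\tau$, and let $Z$ be the number of indices with $s_j\le1/e$.
> 3. The encoder $E$ has rows $v_j^\top/s_j$ and the decoder $D$ has columns $s_jv_j$, for $j\le Z$.
> 4. The user computes $\phi=Eh+w$ with $w\sim\mathrm{Lap}^Z(0,1)$, and releases the output $\tilde\phi$ of $\mathrm{Guard}(2m,8m)$.
> 5. The estimate is $\hat h=D\tilde\phi$. If $Z=0$, nothing is released and $\hat h=0$.

The matrix $P=DE$ is the orthogonal projection onto the retained directions. We write $Q=I-P$.

**Proposition 4.2 (Size and privacy of the representation).** *We have $Z\le\sum_{j\le Z}\log(1/s_j)\le m$. Algorithm 1 is $600\epsilon$-LDP and discards with probability at most $2e^{-8m}$. Moreover, for all $y\in\mathbb R^Z$ and $v\in\mathbb R^n$,*
$$DD^\top\preceq C\Sigma,\qquad Q\preceq C\Sigma,\qquad \|Dy\|\le C\rho\sum_j|y_j|,\qquad\|Qv\|\le C\rho|v|.\tag{2}$$

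The next two statements contain everything we need from a benchmark.

**Proposition 4.3 (A benchmark yields a convex set with a small cover).** *If an $\epsilon$-benchmark has loss $\ell<\infty$, then $\rho\le20\ell$. There is also a symmetric convex set $\mathcal S$ with $\Pr[h\in\mathcal S]\ge3/4$ that splits into at most $e^{2m}$ Borel pieces of $\|\cdot\|$-diameter at most $160\ell$.*

For a countable Borel partition $\mathcal A=\{A_i\}$ of $\mathbb R^n$, put $p_i=\Pr[h\in A_i]$ and $N(\mathcal A)=\sum_i\sqrt{p_i}$.

**Lemma 4.4 (From a cover to a partition).** *Suppose a symmetric convex set of probability at least $2/3$ splits into at most $N_0$ Borel pieces of diameter at most $d$ in a seminorm $\|\cdot\|'$. Then some partition $\mathcal A$ satisfies $N(\mathcal A)\le7\sqrt{N_0}$ and $\mathbb E\|h-\mathbb E[h\mid\mathcal A]\|'\le Cd$.*

The main task is to bound $\mathbb E\|Qh\|$. By (2), the covariance of $Qh$ is dominated by a constant times that of $Y$, and $\|Y\|\le\rho$. For vectors of low rank, domination of covariances is enough.

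**Proposition 4.5 (Comparison in low rank).** *Let $W,Y\in\mathbb R^n$ be any log-concave vectors, with $W$ centered and $Y$ full-dimensional. If $\operatorname{Cov}(W)\preceq\operatorname{Cov}(Y)$ and $\operatorname{Cov}(W)$ has rank at most $M$, where $M\ge1$, then every seminorm satisfies*
$$\mathbb E\|W\|\le C\log^2(2M)\,\mathbb E\|Y-\mathbb EY\|.$$

The rank of $Q$ may be arbitrarily large. To handle it, we need noise that preserves linear functions up to scaling and smooths out rare events.

**Lemma 4.6 (Noise adapted to the data).** *Let $\mu=e^{-V}dx$ be a centered probability measure, with $V$ smooth and $\alpha I\preceq\nabla^2V\preceq\beta I$ for some $0<\alpha\le\beta<\infty$. There is a symmetric Markov semigroup $(T_t)$ on $L^2(\mu)$ such that*
$$T_tx_j=e^{-t}x_j\quad(j\le n),\qquad \|T_tF\|_{L^2}\le\|F\|_{L^{1+e^{-t}}}.$$

This lemma assembles known results on moment measures. Its conclusion does not depend on $n$, $\alpha$ or $\beta$, which makes the following statement possible.

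**Proposition 4.7 (Short and diffuse predictors do not help).** *Let $h$ be isotropic and log-concave, and let $B\ge4$ and $a\ge1$. Let $u=u(h)\in\mathbb R^n$ be constant on the cells of a partition $\mathcal A$, with*
$$N(\mathcal A)\le e^B,\qquad\mathbb E|u|^2\le a,\qquad\mathbb Euu^\top\preceq e^{-4}a^{-\log B}I.$$
*Then every seminorm with $\|\cdot\|'\le\sigma|\cdot|$ satisfies*
$$\mathbb E\|h\|'\le e\,\mathbb E\|h-u\|'+e\sigma.$$

We will use this to confine the useful part of a benchmark to a subspace of dimension $\exp(C\log^2m)$. Proposition 4.5 handles that subspace at a cost of $C\log^4m$.

**Theorem 4.8 (Dimension-free guarantee for linear encoders).** *Let $h\in\mathbb R^n$ be isotropic and log-concave, let $\|\cdot\|$ be a nonzero seminorm, and let $\epsilon\ge1$. The encoder $E$ of Algorithm 1 has at most $20\epsilon$ rows. For every $\epsilon$-benchmark, with loss $\ell$, the following hold.*

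*(i) Algorithm 1 is $600\epsilon$-LDP, and its estimate satisfies*
$$\big(\mathbb E\|\hat h-h\|^2\big)^{1/2}\le C\log^4(2\epsilon)\,\ell.$$

*(ii) Some mechanism reads only $Eh$, satisfies the benchmark's privacy condition with the same parameters, and has loss at most $C\log^4(2\epsilon)\,\ell$.*

Part (i) bounds our root-mean-square error by the benchmark's mean error, so it also covers squared-norm losses, with the factor squared.

### 4.2 General Mechanisms and Multiple Tasks

Cheng et al. trace the difficulty of task-aware design to a mismatch: loss is an average, while privacy is a worst case. For log-concave data this mismatch costs only constants. Let $\mathcal L^{\mathrm I}(\epsilon)$ be the infimum of the loss under $I(h;\hat h)\le\epsilon$, which is the distortion-rate function.

**Corollary 4.9 (Worst-case and average-case privacy).** *Under the assumptions of Theorem 4.8,*
$$c\,\mathcal L^*(600\epsilon)\le\mathcal L^{\mathrm I}(\epsilon)\le\mathcal L^*(\epsilon).$$

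**Corollary 4.10 (One release for several tasks).** *Let $h$ and $\epsilon$ be as in Theorem 4.8. Suppose one $\epsilon$-benchmark attains finite losses $\ell_1,\dots,\ell_k$ in $k$ nonzero seminorms, with a separate decoder for each. Then a public, data-independent random choice among instances of Algorithm 1 is $600\epsilon$-LDP and has loss at most $C\log^4(2\epsilon)\,\ell_i$ on every task $i$.*

## 5. Limits of Linear Encoders

Both results below use $K=I$ and the sup norm. Their lower bounds hold even if the linear measurements are released without noise and decoded arbitrarily.

**Theorem 5.1 (A nearly logarithmic factor is necessary).** *Fix $\kappa\ge1$ and let $\epsilon$ be sufficiently large in terms of $\kappa$. Let $x$ have $n=\lceil\epsilon\log^3\epsilon\rceil$ independent $\mathrm{Lap}(0,1)$ coordinates. Every estimate based on a fixed linear map of rank at most $\kappa\epsilon$ has loss at least*
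$$c\,\frac{\log\epsilon}{\log\log\epsilon}\,\mathcal L^*(\epsilon).$$

**Proposition 5.2 (The guarantee fails for general data).** *For all sufficiently large $\epsilon$, there is a Gaussian mixture for which every estimate based on a fixed linear map of rank at most $e^{c\epsilon}$ has loss at least $e^{c\epsilon}\mathcal L^*(\epsilon)$.*

**Limitations.** The best exponent of $\log\epsilon$ lies between $1$ and $4$, and we do not determine it. The constants are not practical. The accuracy guarantee assumes a known distribution, and we do not analyze the cost of computing $\Sigma$ or the density used by the guard.

## 6. Conclusion and Future Work

For log-concave data, linear tasks and norm losses, a linear representation whose length is proportional to the privacy budget is within a polylogarithmic factor of optimal, in every dimension. The representation can be read from one conditional covariance matrix. It remains open to find the sharp exponent, to learn the encoder from private reports, and to treat users whose data are correlated with one another.

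## A. Appendix

### A.1 Proof of Lemma 4.1

Put $\theta=e^{-2(b+k)}$. On input $h$, the release has density
$$(1-e^{-k})\,p(y\mid h)\,\mathbf 1\{q(y)\ge\theta\}+\gamma(h)q(y),$$
where $\gamma(h)\in[e^{-k},1]$ is the probability of discarding. Since $p\le1$, this density lies between $e^{-k}q(y)$ and $(1+1/\theta)q(y)$ for every input. The logarithm of the ratio of these bounds is at most $2b+3k+1$. Finally,
$$\Pr[q(\phi)<\theta]\le\sqrt\theta\int\sqrt q\le e^{-k}.\qquad\square$$

### A.2 Proof of Proposition 4.2

By (F2), the marginal of $Y$ on $v_1,\dots,v_Z$ has density at most $e^m(\tau\sqrt{2\pi e})^{-Z}$. Its entropy is therefore at least $Z\log(\tau\sqrt{2\pi e})-m$. The Gaussian maximum-entropy bound shows that it is at most $\sum_{j\le Z}\log\sqrt{2\pi e\lambda_j}$. Hence $\sum_{j\le Z}\log(1/s_j)\le m$, and each term is at least $1$.

The conditional density of $\phi$ is at most $2^{-Z}$. Its marginal density $q$ is continuous and log-concave, with a maximum at some $y_0$. Integrating $\sqrt{q(y)q(y_0)}\le q((y+y_0)/2)$ and using $-\log q(y_0)\le H(\phi)$ gives
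$$\int\sqrt q\le2^Ze^{H(\phi)/2}\le\prod_{j\le Z}2\big(2\pi e(s_j^{-2}+2)\big)^{1/4}\le\prod_{j\le Z}e^{3/2}s_j^{-1/2}\le e^{2m}.$$
Lemma 4.1 gives the discarding probability and the budget $28m+1\le600\epsilon$.

By construction, $DD^\top\preceq\tau^{-2}\Sigma$ and $Q\preceq e^2\tau^{-2}\Sigma$. Now suppose $zz^\top\preceq\Sigma$. Choose $t$ with $|\langle t,\cdot\rangle|\le\|\cdot\|$ and $\langle t,z\rangle=\|z\|$. Then
$$\|z\|^2\le t^\top\Sigma t=\operatorname{Var}\langle t,Y\rangle\le\rho^2.$$
Applying this to $z=\tau s_jv_j$, and to $z=\tau Qv/e$ with $|v|=1$, proves the rest of (2). $\square$

### A.3 Proof of Proposition 4.3

Let $\mu$ be the law of $h$ and let $h^\sharp$ be the benchmark's estimate. Write $\mathcal B(y,r)$ for closed balls of $\|\cdot\|$. Take any positive $r\ge10\ell$ and set
$$\mathcal T=\{y:\mu(\mathcal B(y,2r))>e^{-m}\}.$$
The function $y\mapsto\mu(\mathcal B(y,2r))$ is continuous and log-concave, so $\mathcal T$ is open and convex.

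For every $y$ we have $\mu(\mathcal B(y,r)\setminus\mathcal T)\le e^{-m}$. Indeed, if this set contains a point $z$, it is contained in $\mathcal B(z,2r)$, and $z\notin\mathcal T$. Thus the event
$$\mathcal E=\{\|h-h^\sharp\|\le r,\ h\notin\mathcal T\}$$
has probability at most $e^{-m}$ under the product of the marginals of $h$ and $h^\sharp$.

If the benchmark is $(\epsilon,1/10)$-LDP, averaging the privacy inequality over two independent inputs gives $\Pr[\mathcal E]\le e^{\epsilon-m}+1/10$. If its information is at most $\epsilon$, data processing for relative entropy gives $\Pr[\mathcal E]\le(\epsilon+\log2)/m<1/10$. Markov's inequality gives $\Pr[\|h-h^\sharp\|>r]\le1/10$. In both cases $\mu(\mathcal T)\ge3/4$.

If $0\notin\mathcal T$, some closed half-space containing $0$ is disjoint from $\mathcal T$. This contradicts (F1), because $1/e>1/4$. So $0\in\mathcal T$, which gives $\rho\le2r$. In particular $\ell>0$, and we may take $r=10\ell$.

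Points of $\mathcal T$ that are more than $4r$ apart have disjoint balls of radius $2r$. A maximal such family has at most $e^m$ points, so $\mathcal T$ is covered by at most $e^m$ balls of radius $4r$. The symmetric convex set $\mathcal S=\mathcal T-\mathcal T$ contains $\mathcal T$ and is covered by at most $e^{2m}$ balls of radius $8r$. Making this cover disjoint finishes the proof. $\square$

### A.4 Proof of Lemma 4.4

Call the set $\mathcal S$. It contains a neighborhood of $0$. Let $J(h)$ be the least integer $j\ge1$ with $h\in j\mathcal S$. Partition $\mathbb R^n$ according to $J(h)$ and the piece containing $h/J(h)$.

Level $j$ has at most $N_0$ cells, each of diameter at most $jd$. By (F1), $\Pr[J>j]\le2^{-j/2}$. Hence $\mathbb E\|h-\mathbb E[h\mid\mathcal A]\|'\le d\,\mathbb EJ\le Cd$. Cauchy–Schwarz within each level gives
$$N(\mathcal A)\le\sqrt{N_0}\sum_{j\ge1}\sqrt{\Pr[J=j]}\le\sqrt{N_0}\sum_{j\ge0}2^{-j/4}\le7\sqrt{N_0}.\qquad\square$$

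### A.5 Proof of Proposition 4.5

Translate $Y$ and change coordinates so that $Y$ is isotropic. Put $\omega=\mathbb E\|Y\|$. We may assume that $W\neq0$ and that $M$ is exactly the rank. Write $\operatorname{Cov}(W)=UU^\top$, where $U$ is an $n\times M$ matrix of operator norm at most $1$. By (F3), applied in the range of $U$, it suffices to prove
$$\mathbb E\|UG\|\le C\log(2M)\,\omega.\tag{3}$$

*Step 1: duality.* For $y\in\mathbb R^M$, choose measurably $t(y)\in\mathbb R^n$ with $|\langle t(y),\cdot\rangle|\le\|\cdot\|$ and $\langle t(y),Uy\rangle=\|Uy\|$. Isotropy and (F1) give
$$|t(y)|=(\mathbb E\langle t(y),Y\rangle^2)^{1/2}\le C\omega.$$
Let $S=\mathbb E[t(G)G^\top]$ have singular value decomposition $\sum_{j\le M}\sigma_ja_jb_j^\top$, with $\sigma_1\ge\dots\ge\sigma_M\ge0$. Then
$$\mathbb E\|UG\|=\operatorname{Tr}(U^\top S)\le\sum_j\sigma_j.\tag{4}$$

*Step 2: a coupling.* The variables $\xi_j=\langle a_j,Y\rangle$ form an isotropic log-concave vector. Let $\gamma_j=\Phi^{-1}(F_j(\xi_j\mid\xi_{<j}))$, where $F_j$ is the conditional distribution function and $\Phi$ is the standard normal one. The $\gamma_j$ are independent standard normal variables.

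If a one-dimensional log-concave variable is written as $\xi=R(\gamma)$, with $R$ increasing and $\gamma$ standard normal, then integration by parts and Jensen's inequality give
$$\mathbb E\gamma\xi=\mathbb ER'(\gamma)\ge e^{\mathbb E\log R'(\gamma)}=e^{H(\xi)}/\sqrt{2\pi e}.$$
Apply this conditionally on $\xi_{<j}$. Jensen's inequality, the entropy chain rule and (F2) then give, for every $k\le M$,
$$\sum_{j\le k}\mathbb E\gamma_j\xi_j\ge\frac{k\,e^{H(\xi_1,\dots,\xi_k)/k}}{\sqrt{2\pi e}}\ge\tau k.$$
Set $\theta=(\sum_j\gamma_jb_j+G')/\sqrt2$, where $G'$ is an independent standard Gaussian in $\mathbb R^M$. Then $\theta$ is standard Gaussian, and summation by parts yields
$$\mathbb E\langle S\theta,Y\rangle=\frac1{\sqrt2}\sum_j\sigma_j\mathbb E\gamma_j\xi_j\ge\frac\tau{\sqrt2}\sum_j\sigma_j.\tag{5}$$
By Bayes' rule, the law of $Y$ given $\theta$ has density at most $2^{M/2}e^{|\theta|^2/2}$ relative to the law of $Y$. By (1), the function $\bar Y(\theta)=\mathbb E[Y\mid\theta]$ satisfies $\mathbb E|\bar Y|^2\le CM^2$.

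*Step 3: extracting the linear term.* With another independent Gaussian $G''$, define for $z\in[-1,1]$
$$\varphi(z)=\mathbb E\big\langle t(z\theta+\sqrt{1-z^2}\,G''),\bar Y(\theta)\big\rangle.$$
Then $|\varphi(z)|\le\mathbb E\|\bar Y\|\le\omega$. Expanding $t$ and $\bar Y$ in Hermite polynomials gives $\varphi(z)=\sum_kc_kz^k$, where
$$c_1=\mathbb E\langle S\theta,Y\rangle,\qquad\sum_k|c_k|\le(\mathbb E|t|^2\,\mathbb E|\bar Y|^2)^{1/2}\le CM\omega.$$
Truncate this series at degree $d=\lceil\log_2(CM)\rceil$, taking $C\ge2$. The resulting polynomial is bounded by $2\omega$ on $[-1/2,1/2]$. Bernstein's inequality for its derivative at the midpoint gives $|c_1|\le4d\omega$. With (4) and (5), this proves (3). $\square$

### A.6 Proof of Lemma 4.6

We need a convex $\psi$ whose gradient pushes the probability measure $\nu_\psi\propto e^{-\psi}$ to $\mu$. Such moment potentials exist in general (Cordero-Erausquin and Klartag, 2015). We also need two-sided Hessian bounds, so we give a short construction.

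Caffarelli's contraction theorem (2000) states that if the source potential has Hessian at most $aI$ and the target potential has Hessian at least $bI$, then the Brenier map is $\sqrt{a/b}$-Lipschitz. Let $\mathcal C$ consist of the functions with $\psi(0)=0$, $\nabla\psi(0)=0$ and
$$\beta^{-1}I\preceq\nabla^2\psi\preceq\alpha^{-1}I\tag{6}$$
in the sense of distributions. This set is convex, and compact under locally uniform convergence.

For $\psi\in\mathcal C$, let $\nabla\chi$ be the Brenier map from $\nu_\psi$ to $\mu$. It is $\alpha^{-1}$-Lipschitz and its inverse is $\beta$-Lipschitz, so $\chi$ satisfies (6). Subtracting the affine part of $\chi$ at $0$ defines a map $\mathcal C\to\mathcal C$. This map is continuous, by the uniform Lipschitz bounds and the uniqueness of Brenier maps.

The Schauder–Tychonoff theorem gives a fixed point $\psi$. Thus $\nabla\psi+v$ pushes $\nu_\psi$ to $\mu$ for some vector $v$. Since $\int\nabla\psi\,d\nu_\psi=0$ and $\mu$ is centered, $v=0$. Interior regularity (Caffarelli, 1992) and elliptic bootstrapping show that $\psi$ is smooth, with
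$$\log\det\nabla^2\psi=V(\nabla\psi)-\psi+\text{const}.\tag{7}$$

Equip $\mathbb R^n$ with the metric $\nabla^2\psi$ and the measure $\nu_\psi$. The metric is complete by (6). Write subscripts for derivatives and $(\psi^{ij})=(\nabla^2\psi)^{-1}$. The weighted Laplacian is
$$\mathsf LF=\sum_{i,j}\psi^{ij}F_{ij}-\sum_jV_j(\nabla\psi)F_j.$$
Differentiating (7) gives $\mathsf L\psi_k=-\psi_k$. By Kolesnikov's formula (2014; see also Klartag, 2014), the Bakry–Émery Ricci tensor equals
$$\tfrac12\nabla^2\psi+\tfrac12\nabla^2\psi\,\nabla^2V(\nabla\psi)\,\nabla^2\psi$$
plus a positive semidefinite term that is quadratic in $\nabla^3\psi$. It is therefore at least one half of the metric.

On a complete manifold $\mathsf L$ is essentially self-adjoint. Since $\psi_k\in L^2(\nu_\psi)$, it follows that $e^{t\mathsf L}\psi_k=e^{-t}\psi_k$. The Bakry–Émery criterion with curvature $1/2$ and Gross's theorem show that $e^{t\mathsf L}$ is a Markov semigroup that contracts $L^p$ into $L^{p'}$ whenever $p'-1\le e^t(p-1)$ (Bakry et al., 2014, Chapters 3 and 5). Transporting it by the diffeomorphism $\nabla\psi$ gives $T_t$. $\square$

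### A.7 Proof of Proposition 4.7

First suppose the law of $h$ is as in Lemma 4.6, not necessarily isotropic, and that $\mathcal A$ is finite. Omit null cells and write $u=\sum_iu_i\mathbf 1_{A_i}$. Let $\eta$ be the largest eigenvalue of $\mathbb Euu^\top=\sum_ip_iu_iu_i^\top$, and put $s=\log B>1$.

For each point $x$ and unit vector $v$, Cauchy–Schwarz gives
$$\langle v,T_su(x)\rangle^2\le\Big(\sum_ip_i\langle v,u_i\rangle^2\Big)\sum_i\frac{(T_s\mathbf 1_{A_i}(x))^2}{p_i}.$$
The first factor is at most $\eta$. Take the supremum over $v$ and integrate. Lemma 4.6, with exponent $1+1/B$, gives $\|T_s\mathbf 1_{A_i}\|_{L^2}^2\le p_i^{2-2/B}$. Hence
$$\mathbb E|T_su|^2\le\eta\sum_ip_i^{1-2/B}\le\eta\,N(\mathcal A)^{4/B},$$
where the last step is Jensen's inequality with $4/B\le1$.

By the spectral theorem, $t\mapsto\mathbb E|T_tu|^2$ is log-convex. Therefore
$$\mathbb E|T_1u|^2\le\Delta:=(\mathbb E|u|^2)^{1-1/s}\big(\eta\,N(\mathcal A)^{4/B}\big)^{1/s}.$$
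As functions of $h$, we have $e^{-1}h=T_1(h-u)+T_1u$. Since $T_1$ is Markov and preserves the law of $h$, Jensen's inequality gives
$$\mathbb E\|h\|'\le e\,\mathbb E\|h-u\|'+e\sigma\sqrt\Delta.\tag{8}$$

Now let $h$ have any centered log-concave density. Convolve it with $\mathcal N(0,\delta I)$, multiply by $e^{-\delta|x|^2/2}$, normalize and recenter. The result satisfies the assumptions of Lemma 4.6, and converges to the original density in $L^1((1+|x|)dx)$ as $\delta\to0$. For fixed cells and vectors $u_i$, all terms of (8) converge. So (8) holds for $h$.

If $\mathcal A$ is countable, merge all but finitely many cells and set $u=0$ on the merged cell. This does not increase $\Delta$, and the truncations converge to $u$ in $L^2$. So (8) holds again.

Finally, the hypotheses give $\Delta\le a^{1-1/s}(a^{-s})^{1/s}\le1$. $\square$

### A.8 Proof of Theorem 4.8

Proposition 4.2 gives the dimension and privacy claims. Assume $\ell<\infty$, take $\mathcal S$ from Proposition 4.3, and recall that $\rho\le20\ell$ and $m\ge20$. Put $\|v\|'=\|Qv\|$.

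*Step 1: a partition for the dropped directions.* Let
$$\mathcal S'=\mathcal S\cap\{y:|\langle v_j,y\rangle|\le m\text{ for all }j\le Z\}.$$
This set is symmetric and convex. By Chebyshev's inequality its probability is at least $3/4-Z/m^2\ge2/3$.

Refine the pieces of $\mathcal S$ by cutting the range of each $\langle v_j,y\rangle$ into intervals of length at most $s_j/m$. The number of pieces of $\mathcal S'$ is at most
$$e^{2m}\prod_{j\le Z}\frac{3m^2}{s_j}\le e^{3m}(3m^2)^m\le e^{m^2}.$$
For $y,y'$ in one piece, every coordinate of $E(y-y')$ has absolute value at most $1/m$. So (2) gives $\|P(y-y')\|\le C\rho$, and
$$\|y-y'\|'\le\|y-y'\|+\|P(y-y')\|\le C\ell.$$
Put $B=m^2$. Lemma 4.4 gives a partition $\mathcal A$ such that, with $g=\mathbb E[h\mid\mathcal A]$,
$$N(\mathcal A)\le e^B,\qquad\mathbb E\|h-g\|'\le C\ell.\tag{9}$$

*Step 2: splitting the predictor.* Let $p(h)$ be the probability of the cell containing $h$. By (1), $|g|\le C(1+\log(1/p(h)))$. Since $\mathbb E\,p(h)^{-1/2}=N(\mathcal A)$, Markov's inequality gives
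$$\Pr[\log(1/p(h))>2B+2t]\le e^{-t}.$$
Hence $\mathbb E|g|^2\le a$, with $a=CB^2\ge1$.

Let $\Pi$ be the spectral projection of $\mathbb Egg^\top$ onto the eigenvalues exceeding $e^{-4}a^{-\log B}$. Its rank is at most $M=e^4a^{1+\log B}$, and $\log(2M)\le C\log^2m$.

The vector $u=(I-\Pi)g$ satisfies the hypotheses of Proposition 4.7, and (2) allows $\sigma=C\rho$. Since $h-u=(h-g)+\Pi g$, that proposition and (9) give
$$\mathbb E\|Qh\|\le C\ell+e\,\mathbb E\|Q\Pi g\|\le C\ell+e\,\mathbb E\|Q\Pi h\|.$$
The second inequality is conditional Jensen.

*Step 3: the low-rank part.* The vector $Q\Pi h$ is centered and log-concave. Its covariance has rank at most $M$ and satisfies $Q\Pi Q\preceq Q\preceq C\Sigma$. Also $\mathbb E\|Y-\mathbb EY\|\le2\rho$. After a constant rescaling, Proposition 4.5 gives $\mathbb E\|Q\Pi h\|\le C\rho\log^2(2M)$. Therefore
$$\mathbb E\|Qh\|\le C\ell\log^4m.\tag{10}$$

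*Step 4: noise and guard.* The vector $Dw$ is centered and log-concave, with covariance $2DD^\top\preceq C\Sigma$ of rank at most $m$. Proposition 4.5 gives $\mathbb E\|Dw\|\le C\rho\log^2m$. Now
$$\hat h-h=-Qh+Dw+D(\tilde\phi-\phi).$$
By (10) and (F1), the first two terms have root-mean-square seminorm at most $C\ell\log^4m$.

The last term vanishes unless the report is discarded. In that case $\tilde\phi$ is a fresh copy of $\phi$. Each coordinate of $\phi$ has $L^4$ norm at most $C/s_j\le Ce^m$. By (2) and Hölder's inequality,
$$\big(\mathbb E\|D(\tilde\phi-\phi)\|^2\big)^{1/2}\le(2e^{-8m})^{1/4}\,C\rho\,me^m\le C\rho.$$
Since $\log m\le C\log(2\epsilon)$, this proves (i).

For (ii), draw $h'$ from the conditional law of the data given $Eh$, defined arbitrarily on null values, and run the benchmark on $h'$. On every input the output law is a mixture of the benchmark's output laws, so an $(\epsilon,\delta)$-LDP guarantee is inherited. An information bound is inherited by data processing, because $h'$ has the law of $h$. Since $Ph'=Ph$ almost surely, the loss is at most $\ell+2\mathbb E\|Qh\|$. Apply (10). $\square$

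### A.9 Proofs of Corollaries 4.9 and 4.10

The right inequality of Corollary 4.9 holds because $\epsilon$-LDP implies information at most $\epsilon$.

For the left inequality, take a benchmark with loss $\ell$. Proposition 4.3 and Lemma 4.4 give a partition with $N(\mathcal A)\le7e^m\le e^{2m}$ and $\mathbb E\|h-\mathbb E[h\mid\mathcal A]\|\le C\ell$. Release the index of the cell through $\mathrm{Guard}(2m,8m)$, and decode it by the cell's conditional mean. This is $600\epsilon$-LDP.

By (2), (10) and (F1), $(\mathbb E\|h\|^2)^{1/2}\le C\ell me^m$. By Cauchy–Schwarz, discarded reports contribute at most $Ce^{-4m}\ell me^m\le C\ell$ to the loss. Hence $\mathcal L^*(600\epsilon)\le C\ell$.

For Corollary 4.10, denote the seminorms by $\|\cdot\|_{(i)}$. Each $\ell_i$ is positive by Proposition 4.3. By Jensen's inequality and the triangle inequality, decoding the benchmark by its posterior mean has loss at most $2\ell_i$ on every task.

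For a probability vector $(\alpha_i)$, apply Theorem 4.8 to the seminorm $\sum_i\alpha_i\|\cdot\|_{(i)}/\ell_i$. This gives an instance of Algorithm 1 whose losses $\mathcal L_i$ satisfy
$$\sum_i\alpha_i\mathcal L_i/\ell_i\le\Lambda:=C\log^4(2\epsilon).$$
By the separating hyperplane theorem, the convex hull of these vectors $(\mathcal L_i/\ell_i)_i$ meets $(-\infty,2\Lambda)^k$. Use the corresponding mixture. Publishing a data-independent choice of mechanism preserves LDP. $\square$

### A.10 Proof of Theorem 5.1

*The private optimum.* Put $b=\epsilon/6$ and $a=2\log(4n/b)$, so that $a\le C\log\log\epsilon$. Round each coordinate of $x$ toward zero to a multiple of $a$. The law $q$ of the rounded vector satisfies
$$\sum\sqrt q\le\Big(1+2\sum_{i\ge1}e^{-ia/2}\Big)^n\le\exp(4ne^{-a/2})=e^b.$$
Release it through $\mathrm{Guard}(b,b)$, at budget $5b+1\le\epsilon$. The loss is at most $a+Ce^{-b/2}\log n$. Thus $\mathcal L^*(\epsilon)\le C\log\log\epsilon$.

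*Linear measurements.* Let $\Pi$ be the orthogonal projection onto the row space of the linear map. The set $\mathcal J=\{j:\Pi_{jj}\le2\kappa\epsilon/n\}$ has at least $n/2$ elements. Draw $J$ uniformly from $\mathcal J$, independently of $x$. Put $t=\frac12\log n$ and
$$x'=x+te_J-t\Pi e_J.$$
Then $\Pi x'=\Pi x$, and $\|x'-x\|_\infty\ge t(1-\Pi_{JJ})\ge t/2$ for large $\epsilon$.

Shifting a $\mathrm{Lap}(0,1)$ variable by $z$ has relative entropy $|z|+e^{-|z|}-1\le z^2/2$. So, given $J$, the relative entropy between $x'$ and $x+te_J$ is at most $t^2\Pi_{JJ}/2\le C\kappa/\log\epsilon$.

The likelihood ratio of $x+te_J$ with respect to $x$ is an average of $|\mathcal J|$ independent variables, each with mean $1$ and bounded by $e^t$. Its variance is at most $2e^t/n=2/\sqrt n$. For large $\epsilon$, the laws of $x$ and $x'$ are therefore within total variation $1/2$.

An estimator using the same random seed returns the same answer on $x$ and $x'$, so it errs by at least $t/4$ on one of them. Hence it errs by at least $t/4$ on $x$ with probability at least $1/4$. Its loss is at least $(\log n)/32$. $\square$

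### A.11 Proof of Proposition 5.2

Let $n=\lfloor e^{\epsilon/2}\rfloor$ and $x=e_J+n^{-1/4}G$, with $J$ uniform on $\{1,\dots,n\}$. Apply $n$-ary randomized response to the basis vector nearest to $x$ in sup norm. It changes that vector with probability at most $ne^{-\epsilon}\le1/n$. Thus $\mathcal L^*(\epsilon)\le Cn^{-1/4}\sqrt{\log n}$.

For an orthogonal projection $\Pi$ of rank at most $\sqrt n$,
$$I(J;\Pi x)\le\tfrac12\sqrt n\,\mathbb E|\Pi e_J|^2\le\tfrac12.$$
By Fano's inequality, $J$ can be recovered from $\Pi x$ only with probability $o(1)$. An estimate within $1/4$ of $x$ determines $J$ whenever $n^{-1/4}\|G\|_\infty<1/4$, and this event has probability $1-o(1)$. So every estimate based on $\Pi x$ has loss at least $1/8$ for large $\epsilon$. $\square$
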